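# Floquet expansion of the first-passage problem for periodically driven diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a spectral theorem for a diffusion on a half-line with an absorbing threshold, additive white noise and an arbitrary smooth time-periodic drift. For elapsed times longer than one period, the transition and first-passage densities are absolutely convergent superpositions of real Floquet solutions, taken against a positive spectral measure of multiplicity one. No condition is placed on the amplitude, the frequency, the noise strength or the growth of the drift, and continuous spectrum is allowed. For confining polynomial potentials with a smooth additive periodic force, the expansion is a series that converges for all positive elapsed times, and the Floquet modes are complete. This covers the driven leaky integrate-and-fire model, and the driven quartic double well with or without a threshold.

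## 1 Introduction

The transition density of a stationary one-dimensional diffusion can always be expanded in eigenfunctions, because its generator is self-adjoint [1]. Periodic driving destroys this symmetry. Nevertheless, expansions in Floquet eigenfunctions are a standard starting point in the theories of stochastic resonance and driven escape [2,3]. Schindler, Talkner and Hänggi [4] postulate such an expansion for the leaky integrate-and-fire (LIF) neuron and obtain the firing rate by approximating its first term. Our objective is to prove the expansion itself.

Let $x>0$ be the distance from the threshold, scaled so that the diffusion constant is one:
$$dX=b(X,t)\,dt+\sqrt2\,dW,\qquad b(x,t+T)=b(x,t).\tag{1}$$
We assume only that $b\in C^\infty([0,\infty)\times\mathbb R)$. The process ends when it reaches $0$ or explodes. Its transition density is $p(x,t|y,s)$, and the first-passage density is $g(t|y,s)=\partial_xp(0,t|y,s)$. The LIF model has $b=-x+f(t)$.

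A *Floquet pair of rate $\mu$* consists of real solutions of
$$u_t=u_{xx}-(bu)_x,\qquad -w_s=w_{yy}+bw_y$$
that vanish at the threshold and satisfy
$$u(x,t+T)=e^{-\mu T}u(x,t),\qquad w(y,s+T)=e^{\mu T}w(y,s).$$
Thus $-\mu$ is the Floquet eigenvalue of [4]. The *slopes* of the pair are $\gamma(t)=u_x(0,t)$ and $\gamma^*(s)=w_y(0,s)$. The pair is *normalized* if both slopes are positive and have integral one over $[0,T]$.

**Theorem 1.** *For every such drift there are a locally finite positive measure $\sigma$ on $[0,\infty)$ and normalized Floquet pairs $(u_\mu,w_\mu)$ of rate $\mu$, continuous in $\mu\in\operatorname{supp}\sigma$, such that for $t-s>T$*
$$p(x,t|y,s)=\int u_\mu(x,t)\,w_\mu(y,s)\,d\sigma(\mu),\qquad g(t|y,s)=\int\gamma_\mu(t)\,w_\mu(y,s)\,d\sigma(\mu).\tag{2}$$
*The integrals converge absolutely and locally uniformly, with all derivatives in $x,y,t,s$. The measure $\sigma$ is unique. Its support is discrete if $\int_0^\infty p(x,T|x,0)\,dx<\infty$.*

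Put $B(x,t)=\int_0^xb(z,t)\,dz$. For the usual physical models the restriction on $t-s$ can be removed.

**Theorem 2.** *Let $b=-U'(x)+f(t)$, where $f$ is smooth and $T$-periodic and $U$ is a polynomial of degree $m\ge2$ with positive leading coefficient. Consider (1) on the half-line or, if $m\ge4$ is even, on the whole line without a threshold. There are Floquet pairs $(u_n,w_n)$ with rates $0\le\mu_1<\mu_2<\dots$ and $\int u_nw_k\,dx=\delta_{nk}$ such that*
$$p(x,t|y,s)=\sum_{n\ge1}u_n(x,t)\,w_n(y,s)\qquad\text{for all }t>s.\tag{3}$$
*The series converges absolutely in the norm of operators from $L^2(e^{-B(y,s)}dy)$ to $L^2(e^{-B(x,t)}dx)$, and locally uniformly with all derivatives. The $u_n(\cdot,t)$ span a dense subspace of the latter space.*

Periodicity alone does not imply such statements. Floquet completeness can fail for parabolic problems [5], and there are one-dimensional parabolic systems all of whose solutions decay faster than exponentially [6]. For scalar equations on a bounded interval, Floquet theory was established by Chow, Lu and Mallet-Paret [7]. On unbounded domains, the results known to us concern solvable models [8] or the leading long-time behavior [9].

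The closest analogue of Theorem 1 is the spectral theorem of Branquinho, Foulquié-Moreno and Mañas for bounded banded matrices with a positive bidiagonal factorization [10]. Like them, we pass to the limit in positive spectral measures of truncated problems. For a banded matrix, a finite recursion recovers an eigenvector from its boundary entries. For a diffusion the corresponding problem is ill-posed. Our main step, Proposition 6, shows that for Floquet modes it loses only a factor $e^{o(\mu)}$, whatever the drift does far from the threshold.

## 2 Reduction to a bounded interval

The substitutions $u=e^{B/2}\varphi$ and $w=e^{-B/2}\psi$ give
$$\varphi_t=\varphi_{xx}-V\varphi,\qquad-\psi_s=\psi_{yy}-V\psi,\qquad V=\tfrac14b^2+\tfrac12b_x+\tfrac12B_t.\tag{4}$$
They leave the slopes unchanged. Let $\mathcal K(t,s)$ be the Dirichlet propagator of the first equation on $L^2(J)$, where $J$ is an interval.

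For the LIF model with a purely sinusoidal drive, $V$ is even in time about a suitable instant, up to a function of $t$ alone. The period map from that instant is then self-adjoint, and completeness is elementary. General waveforms and anharmonic potentials lack this symmetry.

**Lemma 3.** *Suppose that $J$ is bounded, or that $V\to+\infty$ uniformly in $t$ at its infinite ends.*

*(a) The nonzero spectrum of $\mathcal K(T,0)$ consists of algebraically simple eigenvalues $e^{-\mu_nT}$ with $\mu_1<\mu_2<\dots$. The corresponding Floquet solutions, scaled by $\int\varphi_n\psi_n\,dx=1$, satisfy*
$$\int_J|\varphi_n\psi_n|\,dx\le2n\quad\text{at every time}.\tag{5}$$
*For unbounded $J$, both $\mu_n$ and $\varphi_n\otimes\psi_n$ are the limits of their counterparts on $J\cap(-L,L)$.*

*(b) If $J$ is bounded, then $\mathcal K(t,s)=\sum_n\varphi_n(t)\otimes\psi_n(s)$ for $t>s$, and the kernels converge with all derivatives. The functions $\varphi_n(\cdot,t)$ and $\psi_n(\cdot,t)$ have $n-1$ interior zeros. All their zeros, endpoints included, are simple. The slopes at the left end satisfy $\gamma_n(t)\gamma_n^*(s)>0$, and $|\gamma_{n+1}/\gamma_n|$ decreases in time.*

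*Proof.* (a) For unbounded $J$, a Feynman–Kac path that reaches $|x|\ge L$ either stays in $|x|\ge L/2$ or moves a distance $L/2$. By Schur's test, the truncated propagators therefore converge in norm. Hence $\mathcal K$ is compact, and its simple eigenvalues and their projections are limits of the truncated ones.

We now follow Gantmacher and Krein [11]. By the Karlin–McGregor formula [12], the $n$th exterior power of $\mathcal K(T,0)$ has a strictly positive kernel on the chamber $x_1<\dots<x_n$. By Jentzsch's theorem [13], its spectral radius is a positive, simple, strictly dominant eigenvalue with positive left and right eigenfunctions. The eigenvalues of an exterior power are products of eigenvalues, so induction on $n$ gives the spectral claim.

It also follows that $\det[\varphi_i(x_j)]\det[\psi_i(x_j)]\ge0$. Integrating out $n-1$ variables shows that $\sum_{i\le n}\varphi_i\psi_i$ is nonnegative. Its integral is $n$, and subtracting consecutive sums gives (5).

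(b) Let $\Lambda$ be the midpoint of the $N$th gap of the Dirichlet spectrum of $-\partial_x^2$. The equation $\varphi_t=\varphi_{xx}+\Lambda\varphi$ has an exponential dichotomy with constant one and exponent of order $N$. For large $N$ the dichotomy survives the bounded perturbation $V$, with the same rank and a uniform constant [14, §7.6]. By periodicity its projection is spectral. Thus
$$\Big\|\mathcal K(t,s)-\sum_{n\le N}\varphi_n(t)\otimes\psi_n(s)\Big\|\le Ce^{-\Lambda(t-s)}.$$
Parabolic smoothing gives convergence of the kernels.

By Angenent's theorem [15], the number of zeros of a nontrivial solution is finite and nonincreasing, and it drops at each multiple zero, endpoints included. For a Floquet solution this number is periodic, so all zeros are simple.

Replace $V$ by $\tau V$, $0\le\tau\le1$. By (a), $\varphi_n\otimes\psi_n$ is continuous in $\tau$. The number of zeros and the sign of $\gamma_n\gamma_n^*$ cannot change, and at $\tau=0$ they are as claimed.

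Finally, for $a\ne0$ the solution $\varphi_{n+1}-a\varphi_n$ loses exactly one zero between $t=-\infty$ and $t=+\infty$. Its slope therefore vanishes at most once, so $\gamma_{n+1}/\gamma_n$ is monotone. Its modulus decreases because $\mu_{n+1}>\mu_n$. ∎

For a general drift, let $p_L$ be the density with a second absorbing boundary at $L\ge2$. Then $p_L\uparrow p$, and the rates $\mu_n(L)$ are positive. Since $\int p_L\,dx\le1$, local parabolic estimates and Lemma 3(b) give
$$G_L(t,s):=\partial_x\partial_yp_L(0,t|0,s)=\sum_n\gamma_n(t)\gamma_n^*(s)\le C_\eta\qquad(t-s\ge\eta),\tag{6}$$
uniformly in $L$. Every term is positive, so the expansion is under control at the threshold. It remains to carry this control into the interior.

## 3 Analysis of the Floquet modes

Let $c$ be smooth and $T$-periodic. On a bounded interval, consider a Dirichlet solution of
$$v_t=v_{xx}+cv_x,\qquad v(x,t+T)=e^{-\mu T}v(x,t),\tag{7}$$
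with only simple zeros and with positive slope $\gamma$ at the left end. Its zeros form smooth periodic curves $x_0<x_1(t)<\dots<x_n$. The region between $x_{k-1}$ and $x_k$ is *strip $k$*.

For a smooth, positive, $T$-periodic function $\kappa(x,t)$, define Prüfer variables by
$$v_x+i\kappa v=e^{\ell+i\theta},\qquad\theta(x_0,t)=0.$$
At a zero of $v$ we have $\theta_x=\kappa$, so $\theta=k\pi$ on $x_k$.

Part (a) of the next lemma uses a Lyapunov functional in the spirit of Zelenyak [16]. Part (b) adapts Moser's logarithmic estimate [17] to solutions that change sign.

**Lemma 4.** *(a) For $k\le n$,*
$$\int_0^T\!\!\int_{x_0}^{x_k}\kappa\theta_x^2\le\pi k\mu T+\int_0^T\!\!\int_{x_0}^{x_n}\Big(3\kappa^3+3c^2\kappa+\frac{3\kappa_x^2}{\kappa}+|\kappa_t|\Big).\tag{8}$$
*(b) If $\kappa$ is constant and $\chi(x)$ is smooth, then, with an absolute constant $C$,*
$$\frac d{dt}\int\chi^2\ell\ge\frac12\int\chi^2\ell_x^2-C\int\big(\chi^2\theta_x^2+\chi^2c^2+\chi'^2\big).\tag{9}$$

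*Proof.* (a) Put $\lambda=\log|v|$ and $\Theta=\theta-\sin\theta\cos\theta$. From $\lambda_x=\kappa\cot\theta$ and $d\Theta=2\sin^2\theta\,d\theta$ we get
$$(\lambda\Theta_x+\kappa\sin^2\theta)_t-(\lambda\Theta_t)_x=\lambda_t\Theta_x+\kappa_t\sin^2\theta.\tag{10}$$
Both brackets are $C^1$ and vanish on the zero curves. Over one period $\theta$ returns to its initial value and $\lambda$ falls by $\mu T$. The left side therefore integrates to $-\pi k\mu T$ over the first $k$ strips.

On the right, $\lambda_t=\lambda_{xx}+\lambda_x^2+c\lambda_x$ gives
$$\lambda_t\Theta_x=-2\kappa\theta_x^2+2\theta_x\big[(\kappa_x+c\kappa)\sin\theta\cos\theta+\kappa^2\cos^2\theta\big]\le-\kappa\theta_x^2+\frac{(|\kappa_x|+|c|\kappa+\kappa^2)^2}{\kappa}.$$
This proves (8).

(b) The function $Z=v_x+i\kappa v$ solves $Z_t=Z_{xx}+cZ_x+c_xv_x$. Dividing by $Z$ and taking real parts yields
$$\ell_t=(\ell_x+c\cos^2\theta)_x+\ell_x^2-\theta_x^2+c(\ell_x+\theta_x\sin2\theta).$$
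At both endpoints $\ell_x=v_{xx}/v_x=-c$, so the first bracket vanishes there. Multiply by $\chi^2$, integrate by parts and apply Young's inequality. ∎

Now take the interval $[0,L]$ and $\mu\ge0$. Assume that $c$ and each of its derivatives are bounded on every $[0,r]\times\mathbb R$, uniformly for large $L$. Constants may depend on these bounds and on $T$, but not on $L$, $\mu$ or $v$.

**Proposition 5.** *There is an absolute constant $C_0$ such that, for every $r\ge1$ and all sufficiently large $L$,*
$$\sup_{[0,r/2]\times[0,T]}|v|\le C_r\,e^{C_0\mu T}\sup_{[0,T]}\gamma.$$

It is essential that $C_0$ does not depend on $r$.

*Proof.* Scale $v$ so that $\sup_{[0,T]}\gamma=1$. Then $\gamma\le1$ for $t\ge0$. Put
$$M=\max(\mu T,M_0),\qquad\delta=\frac{r^2}{16M},\qquad\kappa_0=\frac Mr,$$
where $M_0$ is large in terms of $r$, $T$ and $\bar c=\sup_{x\le12r}|c|$. In this proof $C$ denotes absolute constants.

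*Step 1: strips cannot leave quickly.* Let $S_k(t)$ be the maximum of $|v(\cdot,t)|$ over strip $k$. It is nonincreasing by the maximum principle. By (7), therefore,
$$S_k(t)\ge e^{-M}S_k(t_1)\qquad(t_1\le t\le t_1+T).\tag{11}$$
Suppose $x_k(t_1)\le r$, and put $a=4M/r$. On the part of strip $k$ with $x\ge r$ and $t\ge t_1$, the function $|v|$ lies below the supersolution
$$2S_k(t_1)\,e^{-ar}\cosh\big(a(2r-x)_+\big)\,e^{(a^2+a\bar c)(t-t_1)}.$$
For $x\ge2r$ and $t\le t_1+\delta$ this is at most $2e^{-2M}S_k(t_1)$. By (11), the maximum $S_k(t)$ is attained in $[0,2r)$ throughout $[t_1,t_1+\delta]$.

*Step 2: few strips visit $[0,r]$.* Let $K=K(r)$ be the least index such that $x_K(t)>r$ for all $t$. Choose $t_1\in[0,T)$ with $x_{K-1}(t_1)\le r$, and set $I=[t_1,t_1+\delta]$. Step 1 applies to the strips $1,\dots,K-1$. In particular, if $K>2$ then $x_{K-2}<2r$ on $I$.

In (8) take $\kappa=\varepsilon+(\kappa_0-\varepsilon)\chi_1(x)^2\zeta(t)$. Here $\chi_1$ is a cutoff equal to one on $[0,3r]$ and to zero beyond $4r$. The periodic cutoff $\zeta$ equals one on $I$, and in each period it has support of length $3\delta$ and total variation two.

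As $\varepsilon\to0$, the region $x>4r$ drops out of the last integral in (8). What remains is at most
$$C\delta r\,(\kappa_0^3+\bar c^{\,2}\kappa_0+\kappa_0r^{-2})+C\kappa_0r\le CM^2.$$
From now on, form $\theta$ and $\ell$ with the constant $\kappa_0$. We have shown that
$$\kappa_0\int_I\int_0^{\min(3r,x_k)}\theta_x^2\le\pi kM+CM^2\qquad(k\le n).\tag{12}$$
For $k=K-2>0$, the left side is at least $\kappa_0\delta(\pi k)^2/(2r)=\pi^2k^2/32$ by Cauchy–Schwarz. Hence $K(r)\le CM$. The same argument gives $K(3r)\le CM$. Taking $k=K(3r)$ in (12), we obtain
$$\int_I\int_0^{3r}\theta_x^2\le CMr.\tag{13}$$

*Step 3: the strips $k<K$.* Put $\Omega=\log S_k(t_1)-M$, and suppose $\Omega\ge M$. For each $t\in I$ we have $\ell(0,t)\le0$. By Step 1 and $\kappa_0\ge1$, we also have $\ell(x,t)\ge\Omega$ at some $x\le2r$.

Let $\chi$ be a nonincreasing cutoff, equal to one on $[0,2r]$ and to zero beyond $3r$. Set
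$$Y=\frac{\int\chi^2\ell}{\int\chi^2},\qquad Q=\int\chi^2\ell_x^2.$$
For $x\le2r$ and any $z$, monotonicity of $\chi$ gives
$$\chi(z)\,|\ell(z,t)-\ell(x,t)|\le\int\chi|\ell_x|\le\sqrt{3rQ}.$$
Thus $|\ell(x,t)-Y|\le C\sqrt{rQ}$. Applied at the two points above, this gives $\max(Y,\Omega-Y)\le C\sqrt{rQ}$, and so $\Omega^2+Y^2\le CrQ$.

By (9) and (13), $Y'\ge Q/(6r)-F$, where $F\ge0$ and $\int_IF\le CM$. The function $y=Y+\int_{t_1}^tF$ differs from $Y$ by at most $C\Omega$. Consequently
$$y'\ge\frac{\Omega^2+y^2}{Cr^2}\quad\text{on }I.$$
Since $\arctan(y/\Omega)$ can increase by at most $\pi$, we conclude that $\Omega\le Cr^2/\delta\le CM$. By (7), $S_k(t)\le\Lambda:=e^{CM}$ for all $k<K$ and $t\ge-T$.

*Step 4: strip $K$.* Let $\pm$ be the sign of $v$ on strip $K$. Then $\Lambda\pm v\ge0$ on $[0,r]\times[-T,\infty)$. Let $v_0$ solve the equation on this region, with value $\Lambda$ at $x=0$ and value zero on the rest of the parabolic boundary. The solution $\tilde v=\Lambda\pm v-v_0$ is nonnegative and vanishes at $x=0$. Moreover $\tilde v_x(0,2T)\le C_r\Lambda$.

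The function $x^{-1}\tilde v\exp(\frac12\int_0^xc)$ is a nonnegative radial solution, in a ball of $\mathbb R^3$, of a heat equation with bounded potential. Its value at the center is $\tilde v_x(0,t)$. Harnack's inequality [17] gives $\tilde v\le C_r\Lambda$ on $[0,r/2]\times[0,T]$. Hence $|v|\le C_r\Lambda$ there. ∎

**Proposition 6.** *Given $R,\eta>0$, there is $C$ such that for all sufficiently large $L$ the modes of (1) on $[0,L]$ satisfy*
$$|u_n(x,t)|\le Ce^{\eta\mu_n}\int_{t-\eta}^{t+T}|\gamma_n|,\qquad|w_n(x,s)|\le Ce^{\eta\mu_n}\int_{s-T}^{s+\eta}|\gamma_n^*|\tag{14}$$
*for all $n,t,s$ and $x\le R$. The same holds for each derivative of $u_n$ and $w_n$.*

*Proof.* The function $w_n(x,-t)$ solves (7) with $c=b(x,-t)$. For $u_n$, extend $b$ smoothly and periodically to $x\ge-1$. Let $h$ be the positive periodic solution of the forward equation on $[-1,L+1]$ with reflecting ends and $h(0,0)=1$. Then $u_n/h$ solves (7) with $c=2h_x/h-b$. Harnack's inequality and periodicity bound $h$, $1/h$ and their derivatives locally, uniformly in $L$.

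It therefore suffices to treat $v$. By a time shift we may take $t=0$. We may also assume $\eta<T/2$ and $\int_{-\eta}^T\gamma=1$. We use the interpolation inequality
$$\|\gamma\|_\infty\le C_j\big(\rho^{-1}\|\gamma\|_1+\rho^j\|\gamma^{(j)}\|_\infty\big),\tag{15}$$
valid on intervals of length at least $\rho$.

Fix a large $d$. By Proposition 5 and parabolic regularity, each derivative of $v$ on $[0,d]\times[-\eta,T]$ is bounded by $Ce^{(C_0+1)\mu T}\sup_{[0,T]}\gamma$. Apply (15) on $[0,T]$ with $j=1$ and with $\rho$ a small multiple of $e^{-(C_0+1)\mu T}$. The last term is absorbed, and $\sup_{[0,T]}\gamma\le Ce^{(C_0+1)\mu T}$.

Each derivative of $v$ is thus bounded by $Ce^{C_1\mu T}$, where $C_1=2C_0+2$. Using (15) again, with $j$ large and $\rho=\eta e^{-C_1\mu T/j}$, gives
$$\sup_{|t|\le\eta}\gamma\le Ce^{\eta\mu/2}.\tag{16}$$

We finish with a Carleman estimate of the usual kind (compare [18]). Put
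$$\Phi=\tau\big((2d-x)^2-16d^2t^2/\eta^2\big).$$
Let $\omega$ vanish at $x=0$, near $x=d$ and near $t=\pm\eta$, and set $z=e^\Phi\omega$. Then $e^\Phi(\omega_t-\omega_{xx})=\mathsf Sz+\mathsf Az$, where
$$\mathsf Sz=-z_{xx}-(\Phi_x^2+\Phi_t)z,\qquad\mathsf Az=z_t+2\Phi_xz_x+\Phi_{xx}z.$$
Integration by parts gives
$$\langle\mathsf Sz,\mathsf Az\rangle=\iint\Big[2\Phi_{xx}z_x^2+\big(2\Phi_x^2\Phi_{xx}+\tfrac12\Phi_{tt}\big)z^2\Big]-4d\tau\int z_x(0,t)^2\,dt.$$
For $\tau\ge\tau_0$ the double integral dominates a multiple of $\iint(\tau z_x^2+\tau^3z^2)$. It therefore absorbs lower-order terms with bounded coefficients.

Take for $\omega$ the product of $v$ and a cutoff equal to one for $x\le d-1$, $|t|\le\eta/2$. Where the cutoff varies, $\Phi\le\tau(d+1)^2$. On the box $\mathcal B=\{x\le R+1,\ |t|\le\eta/(4d)\}$ we have $\Phi\ge\tau((2d-R-1)^2-1)$. For $d$ large in terms of $R$ it follows that
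$$\|v\|_{L^2(\mathcal B)}\le Ce^{4d(R+1)\tau}\sup_{|t|\le\eta}|\gamma|+Ce^{-d^2\tau}\sup_{x\le d,\,|t|\le\eta}(|v|+|v_x|).\tag{17}$$

Choose $d$ with $4(R+1)C_1T/d\le\eta/2$. This is possible because $C_1$ is independent of $d$. With $\tau=\tau_0+C_1\mu T/d^2$, (16) and (17) give $\|v\|_{L^2(\mathcal B)}\le Ce^{\eta\mu}$. Local regularity yields the pointwise bounds. ∎

## 4 The spectral representation

We prove Theorem 1. Rescale the pairs on $[0,L]$ so that they are normalized. Then $p_L=\sum\sigma_nu_nw_n$, with $\sigma_n>0$ by Lemma 3(b).

Let $\eta\le T/4$, $t-s\ge T+3\eta$ and $x,y\le R$. Using (14), the identity $e^{\mu_nT}\gamma_n(t')=\gamma_n(t'-T)$, and (6), we obtain
$$\sum_n\sigma_ne^{\mu_nT/2}|u_n(x,t)w_n(y,s)|\le C\int_{t-\eta}^{t+T}\!\!\int_{s-T}^{s+\eta}G_L(t'-T,s')\,ds'\,dt'\le C.\tag{18}$$
This is uniform in $L$, and it holds for derivatives as well. Also
$$\sum_n\sigma_ne^{-3\mu_nT}=\int_0^T\!\!\int_0^TG_L(t+3T,s)\,dt\,ds\le C.$$

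By (14), the triples $(\mu_n,u_n,w_n)$ with bounded $\mu_n$ are precompact under local smooth convergence as $L\to\infty$. Pass to a sequence of $L$ along which the sets of triples converge in the sense of Kuratowski to a set $E$. We may also assume that the measures giving them the masses $\sigma_n$ converge vaguely to a measure on $E$. The bound (18) controls the tails. Hence $p$ is the integral of $u\otimes w$ against the limit measure, with the convergence stated in the theorem.

We next show that $E$ contains at most one triple for each $\mu$. By Lemma 3(b), $\gamma_n/\gamma_k$ is monotone. It changes by the factor $e^{-(\mu_n-\mu_k)T}$ over $[0,T]$, and by normalization it equals one somewhere in that interval. Therefore
$$\gamma_n\le e^{|\mu_n-\mu_k|T}\gamma_k\quad\text{on }[0,T].\tag{19}$$
Time reversal gives the same inequality for $\gamma^*$.

Any two points of $E$ are limits of triples belonging to the same values of $L$, so they satisfy (19). If their rates agree, so do their slopes. Estimate (17), applied to the difference of the solutions with $\tau\to\infty$, then shows that the solutions agree. Thus $E$ is a graph over a closed set of rates. The graph is continuous because it is compact over bounded sets. We let $\sigma$ be the projection of the limit measure.

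The rates $\mu_1(L)$ decrease with $L$. Hence $E$ contains a pair of nonnegative nonzero solutions, whose slopes are positive by Hopf's lemma. By (19), all limiting slopes are positive. This proves (2).

For every integer $k\ge3$, (2) gives
$$\int e^{-k\mu T}d\sigma=\int_0^T\!\!\int_0^T\partial_x\partial_yp(0,t+kT|0,s)\,dt\,ds.$$
These Hausdorff moments determine $\sigma$. Finally,
$$\sum_ne^{-\mu_n(L)T}=\int_0^Lp_L(x,T|x,0)\,dx\le\int_0^\infty p(x,T|x,0)\,dx.$$
If the last integral is finite, the number of rates in any bounded set is bounded uniformly in $L$. Then $\operatorname{supp}\sigma$ is discrete. ∎

## 5 Polynomial potentials

We prove Theorem 2 in the variables (4), with $\int\varphi_n\psi_n=1$. Put $\beta=2m-2$. Then
$$C^{-1}|x|^\beta-C\le V\le C(1+|x|)^\beta,\qquad|V_t|\le C(V+C)^{1/2}.$$
Lemma 3 supplies the modes. The next estimates hold on $J$, and uniformly on its truncations.

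The norm of the $n$th exterior power of $\mathcal K(T,0)$ is at most $\exp(-T\sum_{j\le n}\lambda_j)$. Here the $\lambda_j$ are the eigenvalues of $-\partial_x^2+C^{-1}|x|^\beta-C$ on the line. By Weyl's law for this operator,
$$\mu_n\ge C^{-1}n^{2\beta/(\beta+2)}-C.\tag{20}$$

For a nonzero solution, let $N=\int(\varphi_x^2+V\varphi^2)/\|\varphi\|^2$ be its Dirichlet quotient [19]. It satisfies
$$(\log\|\varphi\|)'=-N,\qquad N'\le\frac{\int V_t\varphi^2}{\|\varphi\|^2}\le C(N+C)^{1/2}.$$
Hence $\mathcal K(t,s)$ is injective, and so is its adjoint.

For a Floquet solution of large rate $\mu$, the function $N$ is periodic with mean $\mu$. The last inequality bounds the oscillation of $(N+C)^{1/2}$. Therefore
$$|N-\mu|\le C\sqrt\mu,\qquad e^{\mu t}\|\varphi(t)\|\le e^{C\sqrt\mu}\,e^{\mu t'}\|\varphi(t')\|\quad\text{for all }t,t'.\tag{21}$$
The time-reversed bounds hold for $\psi$. By (20) and (21), the series (3) converges absolutely in norm for all $t>s$ as soon as
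$$\|\varphi_n(t)\|\,\|\psi_n(t)\|\le e^{o(\mu_n)}\tag{22}$$
holds at one time $t$, which may depend on $n$. We write $\mu=\mu_n$, assume that it is large, and drop the index from the modes.

**Degree $m\ge3$.** We work on $J\cap(-L,L)$ with $L\ge3$. Let $h>0$ be the principal Floquet solution of (4) on the whole line. Then $v=\varphi/h$ solves (7) with $c=2h_x/h$ and a rate $\mu+O(1)$.

Choose $R=C\mu^{1/\beta}$ so that $V\ge8\mu$ for $|x|\ge R$. By (21), at least half of $\|\varphi\|^2$ lies in $|x|\le R$. Put $\nu=R\sqrt\mu$. Then $n\le C\nu$ by (20), and $\nu\le C\mu^{3/4}$.

Test the identity $(\log h)_t=(\log h)_{xx}+c^2/4-V$ with the square of a cutoff and integrate over a period. This gives $\int_0^T\!\int_{|x|\le3R}c^2\le CR\mu$.

Next apply (8) with $k=n$ and $\kappa=\varepsilon+(\sqrt\mu-\varepsilon)\chi_1^2$, where $\chi_1$ cuts off between $|x|=2R$ and $|x|=3R$. Letting $\varepsilon\to0$ gives $\int_0^T\!\int_{|x|\le2R}\theta_x^2\le CR\mu$. Integrating (9) over a period, with $\kappa=\sqrt\mu$, we find
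$$\int_0^T\!\!\int_{|x|\le R}(\ell_x^2+c^2)\le CR\mu.$$

The same argument applies to $\psi$. Choose a time at which the inner integral is at most $CR\mu$ for both modes. At that time the logarithm of
$$he^\ell=\big|\varphi_x-\tfrac12c\varphi+i\sqrt\mu\,\varphi\big|$$
varies by at most $C\nu$ over $|x|\le R$. Hence
$$|\varphi(1)|+|\varphi_x(1)|\ge e^{-C\nu}\|\varphi\|.$$

By (21) and parabolic estimates on cylinders of duration $1/\mu$, we have $|\varphi_{xx}|\le\mu^C\|\varphi\|$ on $[1,2]$. For a large constant $C'$, Taylor's formula then gives $|\varphi|\ge e^{-C''\nu}\|\varphi\|$ on three quarters of the interval $[1,1+e^{-C'\nu}]$. The same holds for $\psi$, so both lower bounds hold on half of that interval. Now (5) yields
$$\|\varphi\|\,\|\psi\|\le2n\,e^{C\nu}.$$
This proves (22), uniformly in $L$. Letting $L\to\infty$ in Lemma 3(b), dominated convergence gives (3).

**Degree $m=2$.** Here $\nu$ would be of order $\mu$, so a different argument is needed. We work on the half-line. After rescaling, $V=x^2/4+V_1(t)x+V_0(t)$, and this form is preserved by time reversal.

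First, for fixed $a>0$,
$$\|e^{ax}\varphi(t)\|\le e^{C\sqrt\mu}\|\varphi(t)\|.\tag{23}$$
To see this, choose $R=C\sqrt\mu$ so that $V-a^2\ge\mu+1$ for $x\ge R$. For a bounded truncation $W$ of $e^{a(x-R)_+}$, the energy identity gives
$$(\|W\varphi\|^2)'\le-2(\mu+1)\|W\varphi\|^2+C\mu\|\varphi\|^2.$$
Evaluate this at the maximum of the periodic function $e^{2\mu t}\|W\varphi\|^2$, use (21), and remove the truncation.

Let $\xi$ be the periodic solution of $\xi''-\xi=2V_1$, and let $\alpha'=V_0-(\xi^2+\xi'^2)/4+1/2$ with $\alpha(0)=0$. Define
$$\Psi(z,t)=e^{\mu t+\alpha(t)+\xi'(t)x/2}\,\varphi(x,t),\qquad x=z+\xi(t),$$
and set $\Psi=0$ for $x<0$. A direct calculation gives, on the whole line,
$$\Psi_t+(H_0-\mu)\Psi=-j(t)\,\delta(z+\xi(t)),\qquad H_0=-\partial_z^2+\frac{z^2}4-\frac12,\qquad j=e^{\mu t+\alpha}\gamma.$$
The eigenfunctions of $H_0$ are the normalized Hermite functions $e_k$, with eigenvalues $k=0,1,\dots$. They satisfy $\|e_k\|_\infty\to0$.

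Temporarily scale so that $\|\varphi(0)\|=1$. Let $I=[\eta,2\eta]$ with $\eta\le1$. By (21), (23) and Cauchy–Schwarz,
$$e^{-C\sqrt\mu}\le\|\Psi(t)\|\le e^{C\sqrt\mu}\quad\text{on }I.$$
We bound $\varepsilon=\sup_I|j|$ from below, and may assume $\varepsilon\le1$.

The Hermite coefficients of $\Psi$ obey $a_k'+(k-\mu)a_k=O(\varepsilon)$. Let $a_k^0$ solve the homogeneous equation. We require it to agree with $a_k$ at the left end of $I$ if $k\ge\mu$, and at the right end otherwise. Then $|a_k-a_k^0|\le C\varepsilon/(1+|k-\mu|)$. Thus $\Psi^0=\sum a_k^0e_k$ satisfies $\|\Psi-\Psi^0\|\le C\varepsilon$ on $I$. Moreover, $\Psi^0$ is holomorphic in the vertical strip over $I$, with norm at most $e^{C\sqrt\mu}$.

Let $\Pi$ be restriction to $z<-\max|\xi|$. Since $\Pi\Psi=0$, we have $\|\Pi\Psi^0\|\le C\varepsilon$ on $I$. Let $t_*$ be the midpoint of $I$. The two-constants theorem gives $\vartheta=\vartheta(\eta)>0$ such that
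$$\|\Pi\Psi^0(t_*+iy)\|\le e^{C\sqrt\mu}\varepsilon^\vartheta\qquad(|y|\le\pi).$$
Each $e_k^2$ is even and $\|e_k\|_\infty\to0$, so $\inf_k\|\Pi e_k\|>0$. By Parseval's identity in $y$,
$$\int_{-\pi}^\pi\|\Pi\Psi^0(t_*+iy)\|^2dy=2\pi\sum_k|a_k^0(t_*)|^2\|\Pi e_k\|^2\ge C^{-1}\|\Psi^0(t_*)\|^2.$$
Hence $e^{-C\sqrt\mu}\le C\varepsilon+e^{C\sqrt\mu}\varepsilon^\vartheta$, and so $\varepsilon\ge e^{-C_\eta\sqrt\mu}$.

Undoing the scaling, there is $t'\in[\eta,2\eta]$ with
$$|\gamma(t')|\ge e^{-2\eta\mu-C_\eta\sqrt\mu}\,\|\varphi(0)\|.$$
The corresponding bound holds for $\gamma^*$ and $\psi$ at some $s'\in[-2\eta,-\eta]$. By (6) and Lemma 3(a), $|\gamma(t')\gamma^*(s')|\le C_\eta$. Since $\eta$ is arbitrary, (22) follows.

For $t-s>T$, the sum of the series is $\mathcal K(t,s)$, by (18) and termwise convergence as $L\to\infty$. For arbitrary $t>s$, the difference between $\mathcal K(t,s)$ and the sum is therefore annihilated by $\mathcal K(t+T,t)$. That operator is injective, so (3) holds.

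In both cases, local smooth convergence follows from parabolic regularity. The range of $\mathcal K(t,s)$ is dense because its adjoint is injective. By (3), this range lies in the closed span of the $\varphi_n(t)$, which proves completeness. ∎

## 6 Conclusions

For every smooth periodic drift on the half-line, the first-passage density is, after one period, an exact superposition of real exponentials multiplied by periodic functions. Neither complex Floquet multipliers nor secular terms occur. For the driven LIF model, the expansion assumed in [4] holds from the initial instant on, for every smooth waveform, amplitude, frequency and noise strength. The same is true for the driven quartic double well.

Two questions remain open. For a general drift we have not decided whether (2) converges when $0<t-s\le T$. On the whole line the positivity in (6) is unavailable, and we have treated only polynomial potentials.
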